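# Strategically Knowing How with Few Actions and Few Outcomes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The single-agent logic of strategically knowing how does not mention actions in its language. We ask what it can nevertheless detect about the number of actions and the number of distinguishable outcomes of an action. We show that finite models with two actions and two outcomes already determine its valid formulas. For consequence from finite background theories, however, each finite bound $k\ge2$ on outcomes gives a different relation. We axiomatize these relations, and prove that each is EXPTIME-complete and has no finite schematic axiomatization. Without the bound, consequence is only coNP-complete. We also axiomatize the validities of one-action models, and show that finitely many schematic axioms and rules preserving truth in a model do not suffice for them. The same negative result holds for the AF-only fragment of CTL.

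## 1 Introduction

An agent may know how to reach a goal without knowing which steps she will take, since later steps can depend on what she observes. Fervari, Herzig, Li and Wang [2017] capture this with a modality $Kh$, interpreted by uniform strategies, alongside the usual knowledge modality $K$. They give a complete proof system SKH, and name the consistency of knowledge bases as one motivation.

Their leading example concerns a doctor with a yes/no test. Their canonical model is very different: it has an action for every goal, and that action can lead to every situation in which the goal is known. Does the logic depend on such powerful actions? The following example suggests that it might.

**Example 1.1.** A patient has one of three infections $p_1,p_2,p_3$, and the doctor wants a diagnosis $D=Kp_1\lor Kp_2\lor Kp_3$. A knowledge base says that, as long as she has no diagnosis, she cannot guarantee that it will be one of two given ones:
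$$Kh(Kp_i\lor Kp_j)\to D\qquad(i,j\le3).$$
If a test with three results is available, these laws are compatible with $KhD\land\neg D$. Now suppose that every action has at most two distinguishable outcomes. A successful strategy starting without a diagnosis must pass through an undiagnosed situation where all outcomes of the next action are diagnosed. That situation violates a law. So the knowledge base now entails $KhD\to D$.

Later work on this logic and its relatives has varied the notion of plan [Li and Wang, 2021a], imposed perfect recall [Li and Wang, 2021b], and added groups [Liu and Wang, 2025]. Satisfiability is PSPACE-complete for the multi-agent version [Li, 2023], and NP-complete for the related logic of linear plans [Areces et al., 2026]. To our knowledge, the effect of the bounds considered here has not been studied.

The closest ideas come from elsewhere. Bounded branching is expressed by axioms in intuitionistic logic [Gabbay and de Jongh, 1974], and a bound on the outcomes of a single step is expressed by the weak aggregation axioms of Schotch and Jennings [1980]. For $Kh$ we will see that no such axioms exist when the bound is at least two. With one action, $Kh$ is essentially the operator AF of CTL. Full CTL is finitely axiomatizable [Emerson and Halpern, 1985], the complexity of its AF fragment is known [Lück, 2015], and inevitability has been axiomatized together with other tense operators [Zanardo, 1990]. We have not found the finite axiomatizability of AF alone addressed.

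Our results are the following.

- SKH is weakly complete for finite models with two actions, each having at most two distinguishable outcomes. Neither number can be lowered.
- Under finite background theories, the outcome bounds $k=2,3,\dots$ give a strict hierarchy. Each level is axiomatized by one infinite family of rules, and by no finite set of schematic rules.
- Each level is EXPTIME-complete, whereas consequence without a bound is coNP-complete.
- The validities of one-action models are axiomatized by SKH together with one axiom and one infinite family of axioms. No finite set of schematic rules preserving truth in such models derives them all.

Section 2 fixes the semantics. Section 3 presents the proof systems and shows that they cannot be made finite. Section 4 proves completeness and the complexity bounds, and Section 5 concludes.

## 2 Language and Semantics

Formulas are given by $\varphi::=p\mid\neg\varphi\mid(\varphi\land\varphi)\mid K\varphi\mid Kh\varphi$, over countably infinitely many variables. The first two definitions restate those of Fervari et al.

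**Definition 2.1 (Models).** A model consists of a nonempty set of states, an equivalence relation $\sim$, a relation $\xrightarrow{a}$ for each action $a$, and a valuation. The $\sim$-classes are called *cells*. An action $a$ is *available* at a cell $c$ if every state of $c$ has an $a$-successor. Its *outcomes* at $c$ are the cells containing an $a$-successor of some state of $c$.

A formula *holds at* a cell if it is true at all its states. We write $\|\varphi\|$ for the set of cells at which $\varphi$ holds.

**Definition 2.2 (Semantics).** A *strategy* is a partial function assigning available actions to cells. A *complete execution* follows outcomes of the assigned actions, either forever or until it reaches a cell where the strategy is undefined. The Boolean clauses are as usual. At a state in the cell $c$:

- $K\varphi$ is true iff $c\in\|\varphi\|$;
- $Kh\varphi$ is true iff, for some strategy, all complete executions from $c$ are finite and end in $\|\varphi\|$.

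A *move* at $c$ is the set of outcomes of an action available at $c$. Moves are nonempty. A model has *width at most $k$* if all its moves have at most $k$ elements. The bound $k=\infty$ imposes no restriction.

**Definition 2.3 (Consequence).** Let $\Gamma$ be a finite set of formulas, the *background theory*. A *model of $\Gamma$* makes $\Gamma$ true at every state. For $2\le k\le\infty$, we write $\Gamma\vDash_k\varphi$ if $\varphi$ is true at every state of every model of $\Gamma$ of width at most $k$.

We often describe a model by its cells and moves. A move $O$ at $c$ is then realized by an action linking every state of $c$ to every state of the cells in $O$. If each cell has at most one move, one action is enough. Adding new cells, with moves at the new cells only, does not change truth at the old ones.

Call a set of cells *closed* if it contains every cell that has a move included in it. Let $C(X)$ be the least closed superset of $X$. Note that $C(\emptyset)=\emptyset$. The next lemma is the usual attractor description of reachability games.

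**Lemma 2.4.**

1. $\|Kh\varphi\|=C(\|\varphi\|)$.
2. $Kh\varphi$ holds at $c$ iff $K\varphi$ holds at $c$ or some move at $c$ is included in $\|Kh\varphi\|$.

*Proof.* Put $X=\|\varphi\|$. Generate $C(X)$ from $X$ in transfinite stages, adding a cell once one of its moves lies in the earlier stages. Assign such an action to each added cell. Stages decrease along executions, so this strategy succeeds throughout $C(X)$.

At a cell outside $C(X)$, every move has a member outside $C(X)$. Hence every strategy has a complete execution from that cell which avoids $X$. This proves (1), and (2) follows from the description by stages. ∎

**Proposition 2.5.** For every finite model of width at most $k$, where $k\geq 1$, there is a finite two-action model of width at most $k$ and a surjection from its states to the original states that preserves all formulas.

*Proof.* Let the actions be $a_0,\dots,a_{m-1}$, assuming $m\ge1$. Take copies $(c,i)$ of each cell, for $i\in\mathbb Z_m$. The first action leads from $(c,i)$ to $(c,i+1)$. The second acts as $a_i$ within the $i$-th copy. The closed sets are exactly the sets $X\times\mathbb Z_m$ with $X$ closed. Now use Lemma 2.4 and induction on formulas. ∎

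## 3 Axiomatization

### 3.1 The proof systems

The system SKH has all instances of the propositional tautologies, of the S5 axioms for $K$, and of the following.

| Name | Axiom |
|---|---|
| AxKtoKh | $Kp\to Khp$ |
| AxKhtoKhK | $Khp\to KhKp$ |
| AxKhtoKKh | $Khp\to KKhp$ |
| AxKhKh | $KhKhp\to Khp$ |
| AxKhbot | $Kh\bot\to\bot$ |

Its rules are modus ponens, necessitation for $K$, and MONOKh: from $\varphi\to\psi$ infer $Kh\varphi\to Kh\psi$. In a derivation from $\Gamma$, members of $\Gamma$ may occur as lines, and rules may be applied to any lines.

Given formulas $\varphi_1,\dots,\varphi_n$, put $D_I=\bigvee_{i\in I}K\varphi_i$ and $D=D_{\{1,\dots,n\}}$. The system $\mathrm{SKH}_k$ adds to SKH, for every $n\ge1$, the rule
$$\frac{KhD_I\to D\quad\text{for all }I\subseteq\{1,\dots,n\}\text{ with }1\le|I|\le k}{KhD\to D}\qquad(\mathrm{BR}_k).$$
We write $\vdash_k$ for derivability in this system. The rule generalizes Example 1.1. It is a syntactic form of the notion of a convexity of arity $k$ [van de Vel, 1993]. For $k=\infty$ the conclusion is among the premises, so $\mathrm{SKH}_\infty$ is just SKH.

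For one action, put $R=\bigvee_{i=1}^n(Khp_i\land\neg Kp_i)$, which says that some goal $p_i$ is pending. The system $\mathrm{SKH}^{\rm one}$ adds to SKH all instances of the following, for $n\ge1$.

| Name | Axiom |
|---|---|
| AxFirst | $Khp\land Khq\to Kh\big((Kp\land Khq)\lor(Kq\land Khp)\big)$ |
| AxExit$_n$ | $R\land Khq\to Kh\big((R\land Kq)\lor(\neg R\land\bigvee_iKp_i)\big)$ |

AxFirst says that achieving one of two goals does not lose the other. AxExit says that the agent can leave $R$ only by achieving one of the $p_i$. They play the roles of the linearity and discreteness axioms of linear-time modal logic (cf. [Dummett and Lemmon, 1959]).

**Proposition 3.1 (Soundness).** If $\Gamma\vdash_k\varphi$ then $\Gamma\vDash_k\varphi$. Every theorem of $\mathrm{SKH}^{\rm one}$ is valid on one-action models.

*Proof.* By Lemma 2.4, the axioms of SKH are valid and its rules preserve truth throughout a model.

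Suppose the premises of $\mathrm{BR}_k$ are true throughout a model of width at most $k$. If a move at $c$ is included in $\|D\|$, it is included in some $\|D_I\|$ with $1\le|I|\le k$. Then $KhD_I$, and hence $D$, holds at $c$. So $\|D\|$ is closed, which gives the conclusion.

In a one-action model, Lemma 2.4(2) shows that if $Khp\land\neg Kp$ holds at $c$, then $Khp$ holds throughout the unique move at $c$. Both new axioms have the form $\beta\land Khq\to Kh\gamma$, where $\beta,\gamma$ are constant on cells and $\beta\land Kq\to\gamma$ is valid. Thus $Y=\|Khq\land(\beta\to Kh\gamma)\|$ includes $\|q\|$, and it suffices to show that $Y$ is closed.

Let $O\subseteq Y$ be the move at $c$. Then $Khq$ holds at $c$. Suppose $\beta$ does too.

- For AxFirst, either $Kp$ and hence $\gamma$ holds at $c$, or $Khp$ and hence $Kh\gamma$ holds throughout $O$.
- For AxExit, some $Khp_i$ holds throughout $O$. Each cell in $O$ therefore satisfies $R$ or $\neg R\land Kp_i$, and in either case satisfies $Kh\gamma$.

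In all cases $Kh\gamma$ holds at $c$. ∎

**Proposition 3.2.** For $2\le k<\infty$, the relation $\vDash_{k+1}$ is strictly included in $\vDash_k$.

*Proof.* Inclusion is clear. Take singleton cells and a root with one move, consisting of $k+1$ states without moves. Make $p_i$ true only at the $i$-th of these. The premises of $\mathrm{BR}_k$ for $p_1,\dots,p_{k+1}$ are true everywhere, and the conclusion is false at the root. ∎

### 3.2 No finite axiomatization

A *schematic rule* has finitely many premises, possibly none, and is used in all its substitution instances. It is *sound* for a class of models if its conclusion is true throughout every model in the class throughout which its premises are true.

A frame is a model without a valuation. It *respects* a rule if the rule is sound for all models on that frame. It then respects all instances of the rule, since a substitution amounts to a change of valuation. In this subsection all cells are singletons, and we identify them with states.

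**Theorem 3.3.** For $2\le k<\infty$, no finite set of schematic rules has $\vDash_k$ as its derivability relation.

*Proof.* Suppose there is such a set. Its rules are sound for models of width at most $k$. Let $r\ge1$ bound the number of $Kh$-subformulas in each rule, and put $N=kr+1$. Call a nonempty subset of $\{1,\dots,N\}$ *small* if it has at most $r$ elements.

Consider the frame whose states are the small sets and one further state $z$, with these moves:

- at a small set $S$, each pair $\{S_1,S_2\}$ of small sets with $S\subseteq S_1\cup S_2$, allowing $S_1=S_2$;
- at $z$, the single move $\{\{1\},\dots,\{N\}\}$.

**Step I: the frame does not respect $\mathrm{BR}_k$.** For each small $S$, let $p_S$ be true only at $S$, and apply the rule to these variables. Then $D$ is false exactly at $z$, and $KhD$ is true there. The union $U$ of at most $k$ small sets is not all of $\{1,\dots,N\}$. So the small subsets of $U$ form a closed set, and all premises are true everywhere.

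**Step II: the frame respects each given rule.** Fix a rule and a valuation. For each subformula $Kh\alpha$ of the rule that is false at $z$, choose $i$ such that $Kh\alpha$ is false at $\{i\}$. Let $S^*$ be a small set containing all chosen elements. Replace the move at $z$ by $\{S^*\}$. The new model has width at most two, and truth at small sets is unchanged.

We show by induction that subformulas of the rule also keep their values at $z$. Only $Kh\alpha$ with $\alpha$ false at $z$ needs attention.

- If $Kh\alpha$ was true at $z$, it is true at every $\{i\}$. Adding one element at a time shows that it is true at $S^*$. So it remains true at $z$.
- If it was false at $z$, it is false at some $\{i\}\subseteq S^*$. Since $\{S^*\}$ is a move at $\{i\}$, it is false at $S^*$. So it remains false at $z$.

The rule is sound for the new model, and therefore for the old one.

Thus the given rules cannot derive the conclusion in Step I from its premises. This contradicts Proposition 3.1. ∎

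**Theorem 3.4.** No finite set of schematic rules sound for one-action models derives every formula valid on one-action models.

*Proof.* Given a finite set of sound rules, let $r\geq1$ bound their numbers of $Kh$-subformulas as before. Put $N=3r+4$ and $W=\mathbb Z_N\cup\{z\}$. Give $W$ the following moves:

- $\{i+1,i+3\}$ at each $i\in\mathbb Z_N$;
- $\{z\}$ and all four-element subsets of $\mathbb Z_N$, at every state.

A closed set other than $W$ omits $z$ and has at most three elements. Put $E_i=\{i,i+1,i+3\}$. Since $N\ge7$, the differences $\pm1,\pm2,\pm3$ are distinct, so the only move included in $E_i$ is the move $\{i+1,i+3\}$ at $i$. Hence the $E_i$ are closed and pairwise distinct. They are the only closed sets other than $W$ that include a move.

**Step I: the frame refutes AxExit$_N$.** Make $p_i$ true exactly at $i+1$ and $i+3$, and $q$ exactly at $z$. Then $\|Khp_i\|=E_i$, so $\|R\|=\mathbb Z_N$. Moreover $Khq$ is true everywhere. The formula under $Kh$ in the consequent is true nowhere.

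**Step II: the frame respects each given rule.** Fix a valuation, and let $\Psi$ be the set of subformulas of the rule. Call $i$ *special* if $\|Kh\alpha\|=E_i$ for some $Kh\alpha\in\Psi$. At most $r$ points are special. Let $G_0,\dots,G_{m-1}$ list $W$ and all sets $\|\alpha\|$ such that $Kh\alpha\in\Psi$ is true everywhere. Then $C(G_l)=W$, and in particular $G_l\ne\emptyset$.

Define a one-action model on $W\times\mathbb Z_m$, taking the valuation from the first coordinate.

| State | Successors |
|---|---|
| $(i,l)$ with $i$ special | $(i+1,l)$ and $(i+3,l)$ |
| $(i,l)$ with $i$ not special | $(z,l)$ |
| $(z,l)$ | all of $G_l\times\{l+1\}$ |

A path cannot visit $r+1$ special points in a row, because they would be distinct, as $3r<N$. Every infinite path therefore visits $(z,l)$, and then $G_l\times\{l+1\}$, for every $l$.

We claim that $(w,l)$ and $w$ agree on $\Psi$. In the induction, consider $Kh\alpha\in\Psi$, with truth set $Y$ in the original model.

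First, $Y\times\mathbb Z_m$ is closed. Moves of the first two kinds project to original moves. For the third kind, $G_l\subseteq Y$ implies $Y=W$. By the induction hypothesis and Lemma 2.4, $Kh\alpha$ is false outside $Y\times\mathbb Z_m$.

Conversely, let $w\in Y$. We may assume that $\alpha$ is false at $w$, so that $Y$ includes a move at $w$.

- If $Y\ne W$, then $Y=E_w$ and $w$ is special. Neither $w+1$ nor $w+3$ has a move included in $Y$, so both satisfy $\alpha$. Thus $(w,l)$ satisfies $Kh\alpha$.
- If $Y=W$, then $\|\alpha\|$ is one of the listed sets, so every infinite path meets $\alpha$. Acting until $\alpha$ is true is a successful strategy.

This proves the claim. The rule is sound for the one-action model, hence for the original one. So the given rules do not derive AxExit$_N$. ∎

In the one-action model just built, every state has a successor. On such models with singleton cells, $K$ is redundant and $Kh$ means AF. Erasing $K$ from the proof gives:

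**Corollary 3.5.** The CTL validities built from Boolean connectives and AF cannot be axiomatized by finitely many schematic rules in that language that preserve truth throughout each serial Kripke model.

## 4 Completeness and Complexity

### 4.1 Atoms and profiles

A finite set of formulas is *adequate* if it is closed under subformulas and contains $K\alpha$ whenever it contains $Kh\alpha$. Fix a background theory $\Gamma$ and an adequate $\Phi\supseteq\Gamma$. Formulas of the form $K\alpha$ or $Kh\alpha$ are called *modal*.

**Definition 4.1.** An *atom* is a set $\Delta$ with $\Gamma\subseteq\Delta\subseteq\Phi$ that respects the Boolean connectives within $\Phi$ and satisfies the following: if $K\alpha\in\Delta$, then $\alpha\in\Delta$, and also $Kh\alpha\in\Delta$ provided $Kh\alpha\in\Phi$.

Let $B_t$ be the set of atoms whose set of modal formulas is $t$. We call $t$ a *profile* if $B_t\ne\emptyset$ and, for every $K\alpha\in\Phi\setminus t$, some atom in $B_t$ omits $\alpha$. Its *pending goals* are
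$$P(t)=\{Kh\alpha\in t\mid K\alpha\notin t\}.$$

In a model of $\Gamma$, the modal formulas of $\Phi$ holding at a cell form a profile. Conversely, we will use copies of $B_t$ as cells, with $p$ true at $\Delta$ iff $p\in\Delta$. Such a cell is *correct for $\alpha$* if $\alpha$ is true at exactly those of its atoms that contain $\alpha$.

By the definitions, correctness holds for variables and passes through $\neg$, $\land$ and $K$ within $\Phi$. So in an inductive proof of correctness we need only treat $Kh\alpha$, and may assume correctness for $K\alpha$.

For a set $t$ of modal formulas of $\Phi$, let $\chi_t$ be the conjunction of its members and the negations of the other modal formulas of $\Phi$. Put $\chi_X=\bigvee_{t\in X}\chi_t$.

**Lemma 4.2.** Let $\vdash$ be derivability from $\Gamma$ in any of our systems, and let $T^\vdash=\{t\mid{}\nvdash\neg\chi_t\}$.

1. $\vdash\chi_{T^\vdash}$, and $\vdash\chi_t\leftrightarrow K\chi_t$ for each $t$.
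2. Every $t\in T^\vdash$ is a profile.
3. If $\varphi\in\Phi$ and $\nvdash\varphi$, then some atom in some $B_t$ with $t\in T^\vdash$ omits $\varphi$.

*Proof.* Part (1) follows from propositional logic and introspection. Negative introspection, $\neg Khp\to K\neg Khp$, is derivable in SKH [Fervari et al., 2017, Proposition 3.1].

A consistent formula is consistent with some complete choice of signs for the members of $\Phi$, and the positively signed members form an atom. This gives (3), and shows that $B_t\ne\emptyset$ for $t\in T^\vdash$. Let $K\alpha\in\Phi\setminus t$. If $\vdash\chi_t\to\alpha$, then $\vdash\chi_t\to K\alpha$ by (1), contrary to consistency. So $\chi_t\land\neg\alpha$ is consistent, which gives (2). ∎

### 4.2 Bounded width

**Definition 4.3.** For a nonempty set $T$ of profiles, the model $M_k(T)$ has the cells $B_t$ for $t\in T$. We identify $B_t$ with $t$. A set $O\subseteq T$ with $1\le|O|\le k$ is a move at $t$ iff every $Kh$-formula common to the members of $O$ belongs to $t$.

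The set $T$ is *$k$-good* if, in this model, $Kh\alpha\in t\in T$ always implies $t\in C(\{u\in T\mid K\alpha\in u\})$.

**Theorem 4.4.** Let $2\le k\le\infty$ and $\varphi\in\Phi$. The following are equivalent.

1. $\Gamma\vdash_k\varphi$.
2. $\Gamma\vDash_k\varphi$.
3. $\varphi$ is true throughout every finite two-action model of $\Gamma$ of width at most $k$.
4. For every $k$-good $T$, every atom of $M_k(T)$ contains $\varphi$.

*Proof.* Proposition 3.1 gives (1)⇒(2), and (2)⇒(3) is immediate.

(3)⇒(4). We show that all cells of $M_k(T)$ are correct for $\Phi$. If $Kh\alpha\in t$, then $Kh\alpha$ holds at $t$ by goodness. Conversely, $\{t\in T\mid Kh\alpha\in t\}$ is closed by the definition of moves, and it includes $\|\alpha\|$. Hence it includes $\|Kh\alpha\|$. Thus $M_k(T)$ is a finite model of $\Gamma$, and Proposition 2.5 applies.

(4)⇒(1). Write $\vdash$ for derivability from $\Gamma$ in $\mathrm{SKH}_k$, and suppose $\nvdash\varphi$. By Lemma 4.2, it suffices to show that $T=T^\vdash$ is $k$-good. Fix $Kh\alpha\in\Phi$ and put $X=C(\{u\in T\mid K\alpha\in u\})$. We claim that
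$$\vdash Kh\chi_X\to\chi_X.$$

If $X=\emptyset$, this is AxKhbot. Otherwise, take $O\subseteq X$ with $1\le|O|\le k$, and let $\eta$ be the conjunction of the $Kh$-formulas common to its members. We have $\vdash\chi_O\to\eta$. Applying MONOKh and AxKhKh to each conjunct gives $\vdash Kh\chi_O\to\eta$.

Every $t\in T$ containing these conjuncts has $O$ as a move, and so belongs to $X$. Hence $\vdash\eta\to\chi_X$, and therefore $\vdash Kh\chi_O\to\chi_X$. Since $\chi_t$ is provably equivalent to $K\chi_t$, the rule $\mathrm{BR}_k$ gives the claim.

Finally, $\vdash K\alpha\to\chi_X$. By AxKhtoKhK, MONOKh and the claim, $\vdash Kh\alpha\to\chi_X$. So every $t\in T$ containing $Kh\alpha$ lies in $X$. ∎

### 4.3 Two outcomes suffice for validity

In this subsection and the next, $\Gamma=\emptyset$.

One cannot simply split a large move into a tree of binary ones, because the intermediate cells acquire new abilities. Instead we use a long chain that offers each relevant outcome many times. A fixed formula notices the new abilities only near the end of the chain.

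**Lemma 4.5 (Padding).** Let $t$ be a profile and let $\Psi\subseteq\Phi$ be adequate. Let $d_0,d_1,\dots$ be cells of a model, possibly with repetitions, such that each $Kh\alpha\in\Psi\setminus t$ fails at $d_j$ for infinitely many $j$. Put $c_0=d_0$. For $j\ge1$, add a new copy $c_j$ of $B_t$ with the move $\{c_{j-1},d_j\}$. Assume one of the following.

- (a) The new cells have no other moves, and $P(t)\cap\Psi$ holds at every $d_j$.
- (b) Each new cell has exactly one further move $\{c\}$, where $c$ is an old cell with profile $t$.

Then $c_j$ is correct for $\Psi$ for all sufficiently large $j$. Moreover, a $Kh$-formula that holds at every $d_j$ holds at every $c_j$.

*Proof.* The last assertion follows by induction on $j$. For the first, use induction on formulas. Let $Kh\alpha\in\Psi$, and suppose $c_j$ is correct for $K\alpha$ for all $j\ge j_0\geq1$.

If $K\alpha\in t$, then $Kh\alpha$ belongs to $t$ and holds at these cells. If $Kh\alpha\in P(t)$, it holds at all new cells, by the last assertion in case (a) and by the move $\{c\}$ in case (b).

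Suppose $Kh\alpha\notin t$. Then $K\alpha$ fails at $c_j$ for $j\ge j_0$, and in case (b), $Kh\alpha$ fails at $c$. Choose $j_1\ge j_0$ such that $Kh\alpha$ fails at $d_{j_1}$. By Lemma 2.4(2) it fails at $c_{j_1}$, and then successively at every later $c_j$. ∎

**Theorem 4.6.** A formula is a theorem of SKH iff it is valid on all finite two-action models of width at most two. In particular, all the systems $\mathrm{SKH}_k$ with $k\ge2$ have the same theorems.

*Proof.* By Theorem 4.4 for $k=2$ and $k=\infty$, it suffices to show that $\mathrm{BR}_2$ preserves validity over all models.

Suppose its premises are valid, but $KhD\land\neg D$ holds at a cell $c$ of some model. Take an adequate $\Phi$ containing $D$, and let $t$ be the profile of $c$. The set $\|D\|$ is nonempty. Each $Kh\alpha\in\Phi\setminus t$ fails somewhere in it, since otherwise $c\in C(\|D\|)\subseteq\|Kh\alpha\|$. We can therefore apply Lemma 4.5(b) with $\Psi=\Phi$ and a sequence $d_j$ in $\|D\|$.

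In the extended model, $D$ holds at $c_0$. If it holds at $c_{j-1}$, then $\{c_{j-1},d_j\}\subseteq\|D_I\|$ for some $I$ with $1\le|I|\le2$. The corresponding premise is valid, so $D$ holds at $c_j$. But for large $j$, the cells $c_j$ and $c$ agree on every disjunct of $D$, a contradiction. ∎

Neither bound can be lowered. Theorem 3.4 exhibited one-action validities that are not valid in general. Likewise, $Kh(Kp\lor Kq)\to Khp\lor Khq$ is valid in width one, but not in width two.

**Remark 4.7.** Strong completeness, which Fervari et al. prove for arbitrary models, is lost under every finite width bound. Consider
$$\{Khp\}\cup\{\neg Kh(p\land(Kq_i\leftrightarrow Kq_j))\mid i<j<\omega\}.$$
This set is true at a $\neg p$-root whose only move consists of infinitely many singleton cells without moves, the $i$-th making just $p$ and $q_i$ true.

If all moves are finite, the union of the sets $C(F)$, for finite $F\subseteq\|p\|$, is closed. So a cell satisfying $Khp$ belongs to one such $C(F)$. Some $Kq_i$ and $Kq_j$ with $i<j$ agree on $F$, and so the set is not satisfied there.

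### 4.4 One action

Let $\vdash$ now refer to $\mathrm{SKH}^{\rm one}$, and put $T=T^\vdash$. Write $t\Rightarrow u$ if $P(t)\subseteq u$. This relation is reflexive. Along a $\Rightarrow$-path, a pending goal $Kh\alpha$ stays pending until $K\alpha$ appears.

**Lemma 4.8.** Let $t\in T$ and $Kh\psi\in\Phi\setminus t$. There is a path $t=t_0\Rightarrow t_1\Rightarrow\cdots$ in $T$ such that no $t_i$ contains $Kh\psi$, and whenever $Kh\alpha\in t_i$, there is $j\ge i$ with $K\alpha\in t_j$.

*Proof.* **Step I.** For a finite nonempty set $P$ of $Kh$-formulas, put
$$\theta_P=\bigwedge P\land\bigvee_{Kh\beta\in P}K\beta.$$
We show that $\vdash\bigwedge P\leftrightarrow Kh\theta_P$. Right to left follows from MONOKh and AxKhKh.

Left to right is by induction on $|P|$. For a singleton, use AxKhtoKhK, AxKtoKh and MONOKh. For the step, AxFirst gives
$$\vdash Kh\theta_P\land Kh\beta\to Kh\big((K\theta_P\land Kh\beta)\lor(K\beta\land Kh\theta_P)\big),$$
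and both disjuncts provably imply $\theta_{P\cup\{Kh\beta\}}$.

**Step II.** Let $s\in T$ contain $Kh\alpha$ but not $Kh\psi$. Let $X$ consist of $s$ and the members of $T$ reachable from it by paths in $T$ that omit $Kh\psi$. We show that some member of $X$ contains $K\alpha$.

Suppose not. Then $Kh\alpha\in P(u)$ for every $u\in X$. Put $\theta_u=\theta_{P(u)}$ and
$$R=\bigvee_{u\in X}(Kh\theta_u\land\neg K\theta_u).$$
For $u\in X$, the formula $\chi_u$ provably implies both $\bigwedge P(u)$ and $\neg\theta_u$. By Step I, $\vdash\chi_X\to R$.

Every $v\in T$ that includes $P(u)$ either contains $Kh\psi$ or lies in $X$. Hence $\vdash Kh\theta_u\to\chi_X\lor Kh\psi$. Together with $\vdash\chi_X\to\neg K\alpha$ and $\vdash\chi_X\to R$, this yields
$$\vdash R\land K\alpha\to Kh\psi\qquad\text{and}\qquad\vdash\neg R\land\bigvee_{u\in X}K\theta_u\to Kh\psi.$$
By AxExit, MONOKh and AxKhKh, $\vdash R\land Kh\alpha\to Kh\psi$. This contradicts the consistency of $\chi_s$.

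**Step III.** Starting from $t$, consider the $Kh$-formulas of $\Phi$ cyclically. If the current formula is pending at the end of the path built so far, extend the path by Step II. Otherwise repeat the last profile. No goal stays pending forever. ∎

Such a path witnesses the failure of one $Kh$-formula. Other failures need side branches, which in turn need side branches of their own. The next lemma shows that this process can be made well founded.

**Lemma 4.9.** Let $t\in T$, let $Q\subseteq t$ consist of $Kh$-formulas, and let $Kh\psi\in\Phi\setminus t$. Then $\bigwedge Q\land\neg Kh\psi$ holds at some cell of a one-action model of width at most two.

*Proof.* We use induction on the multiset of lengths of the formulas in $Q\cup\{Kh\psi\}$. A finite multiset decreases if we remove at least one element and add finitely many, each smaller than some removed element. This order is well founded [Dershowitz and Manna, 1979].

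Take the path of Lemma 4.8, and define:

- $Q_i=\{Kh\alpha\in Q\mid K\alpha\notin t_0\cup\dots\cup t_i\}$;
- $\Psi_i$, the least adequate set containing $K\psi$ and each $K\alpha$ with $Kh\alpha\in Q\setminus Q_i$;
- $Q_i'=Q_i\cup(P(t_i)\cap\Psi_i)$.

Then $Q_i'\subseteq P(t_i)$ and $\Psi_i\subseteq\Psi_{i+1}\subseteq\Phi$.

**Step I: the side branches.** Every $Kh$-formula in $\Psi_i$ is shorter than some member of $(Q\setminus Q_i)\cup\{Kh\psi\}$. So for each $Kh\beta\in\Psi_i\setminus t_i$, the induction hypothesis applies to $t_i$, $Q_i'$ and $Kh\beta$. It gives a cell satisfying $\bigwedge Q_i'\land\neg Kh\beta$.

If there is at least one such $\beta$, take the disjoint union of these models and list these cells periodically. Lemma 4.5(a) gives a cell $e_i$ at which $Q_i'$ holds and all $Kh\beta\in\Psi_i\setminus t_i$ fail. Its model has one action and width at most two.

**Step II: the main path.** Take the disjoint union of the models from Step I. Add a copy $b_i$ of $B_{t_i}$ for each $i$. Its only move is $\{b_{i+1},e_i\}$, or $\{b_{i+1}\}$ if $e_i$ was not defined. Backward induction gives:

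(∗) If $i\le j$, $K\alpha$ holds at $b_j$, and $Kh\alpha\in Q_l'$ for all $i\le l<j$, then $Kh\alpha$ holds at $b_i$.

We show that $b_i$ is correct for $\Psi_i$, by induction on formulas simultaneously for all $i$. Let $Kh\alpha\in\Psi_i$.

- If $Kh\alpha\notin t_i$, then $K\alpha$ fails at $b_i$ and $Kh\alpha$ fails at $e_i$. So $Kh\alpha$ fails at $b_i$.
- If $Kh\alpha\in t_i$, let $j\ge i$ be least with $K\alpha\in t_j$. Since $K\alpha\in\Psi_j$, it holds at $b_j$. For $i\le l<j$ we have $Kh\alpha\in P(t_l)\cap\Psi_l$, so (∗) applies.

Now let $Kh\alpha\in Q$, and take the least $j$ with $K\alpha\in t_j$. Then $K\alpha\in\Psi_j$, and $Kh\alpha\in Q_l$ for $l<j$. By correctness and (∗), $Kh\alpha$ holds at $b_0$.

Finally, $K\psi\in\Psi_i\setminus t_i$ for all $i$, so $K\psi$ fails along the entire main path. Every strategy has a complete execution from $b_0$ that stays on this path. Hence $Kh\psi$ fails at $b_0$. ∎

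**Theorem 4.10.** A formula is a theorem of $\mathrm{SKH}^{\rm one}$ iff it is valid on all one-action models, iff it is valid on those of width at most two.

*Proof.* Soundness is Proposition 3.1. Suppose $\nvdash\varphi$, and take an adequate $\Phi$ containing $\varphi$ and $Kh\bot$. Choose $t\in T$ such that an atom in $B_t$ omits $\varphi$.

For each $Kh\beta\in\Phi\setminus t$, Lemma 4.9 gives a cell satisfying $\bigwedge P(t)\land\neg Kh\beta$. There is at least one such formula, namely $Kh\bot$. Applied to the disjoint union of these models, Lemma 4.5(a) gives a copy of $B_t$ that is correct for $\Phi$. So $\varphi$ is false at a state of a one-action model of width at most two. ∎

### 4.5 Complexity

For an input $\Gamma,\varphi$, let $\Phi$ be the least adequate set containing $\Gamma\cup\{\varphi\}$. It has linearly many members. We first record the unbounded case for comparison. The witness selection is of the kind familiar for modal logics without aggregation [Vardi, 1989].

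**Proposition 4.11.** Deciding $\Gamma\vDash_\infty\varphi$ is coNP-complete.

*Proof.* Hardness comes from propositional logic. Given a countermodel, select a cell where $\varphi$ does not hold. For all $Kh\alpha,Kh\beta\in\Phi$, also select a cell satisfying $K\alpha$ and a cell satisfying $K\alpha\land\neg Kh\beta$, whenever these exist. Let $T$ be the set of their profiles.

If $Kh\alpha\in t\in T$, then $O=\{u\in T\mid K\alpha\in u\}$ is nonempty. If also $Kh\beta\in\Phi\setminus t$, then $\|\alpha\|\not\subseteq\|Kh\beta\|$, so some member of $O$ omits $Kh\beta$. Thus $O$ is a move at $t$ in $M_\infty(T)$, and $T$ is $\infty$-good.

We can guess $T$, atoms witnessing that its members are profiles, and an atom of $M_\infty(T)$ omitting $\varphi$. These witnesses and the moves above can be checked in polynomial time. Theorem 4.4 completes the proof. ∎

**Theorem 4.12.** For each fixed $2\le k<\infty$, deciding $\Gamma\vDash_k\varphi$ is EXPTIME-complete. Hardness holds already for $\Gamma$ of modal depth one and propositional $\varphi$.

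*Proof.* **Step I: the upper bound.** We use elimination in the style of Pratt [1979]. Start with the set $T$ of all profiles, and repeatedly delete a profile that violates the goodness condition in the current $M_k(T)$.

If $T'\subseteq T$, every move of $M_k(T')$ is a move of $M_k(T)$. So no member of a $k$-good set is ever deleted, and we end with the largest $k$-good set, or with the empty set if there is none. There are exponentially many atoms and moves, so condition (4) of Theorem 4.4 can be tested in exponential time.

**Step II: the source problem.** An instance consists of Boolean formulas $A(\bar x)$ and $S(\bar x,\bar y,\bar z)$, over blocks of $n$ variables, and a word $w_0\in\{0,1\}^n$. The *derivable* words form the least set that contains each $w$ with $A(w)$, and contains $w$ whenever it contains $w',w''$ with $S(w,w',w'')$. The question is whether $w_0$ is derivable.

This is EXPTIME-hard, because EXPTIME equals alternating polynomial space [Chandra et al., 1981]. Indeed, encode the configurations of a machine with binary branching as words, and let $A$ describe the accepting ones. Let $S$ say that $w$ is universal with successors $w',w''$, or existential with a successor $w'=w''$. These formulas have polynomial size.

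**Step III: the reduction.** Use the variables $\bar x,\bar y,\bar z,e_0,\dots,e_k,\rho$. A *token* of a word $w$ is a pair $(w,j)$ with $0\le j\le k$. An assignment $v$ to the variables determines words $x,y,z$ and a set $\mathrm{tok}(v)$ of tokens that it *carries*:

- $(x,j)$, for each $j$ such that $e_j$ is true;
- all tokens of $y$ and of $z$, if $\rho$ is true.

The idea is that single tokens are free. But each word has $k+1$ tokens, so $k$ outcomes cannot supply them one apiece. Put
$$\mathit{Legal}=\big(\rho\land S(\bar x,\bar y,\bar z)\big)\lor\Big(\neg\rho\land\Big(A(\bar x)\lor\bigwedge_{i<j}\neg(e_i\land e_j)\Big)\Big).$$

A *pattern* $\pi$ specifies the bits at at most $3k$ positions of a word. Let $\pi(\bar x)$ be the corresponding conjunction of literals. The formula
$$h_{\pi,j}=(e_j\land\pi(\bar x))\lor\big(\rho\land(\pi(\bar y)\lor\pi(\bar z))\big)$$
says that a token $(w,j)$ with $w$ matching $\pi$ is carried. Patterns serve as a simple superimposed code in the sense of Kautz and Singleton [1964].

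Let $\Gamma$ consist of:

- $\mathit{Legal}$ and $Kh\neg\rho$;
- $p\to Kp$, for each of our variables $p$;
- $Kh\neg h_{\pi,j}\to\neg h_{\pi,j}$, for all $\pi$ and $j$.

Let $\theta$ say that $\bar x$ spells $w_0$ and that $e_0,e_1$ are true. For fixed $k$ the construction takes polynomial time. We prove that $w_0$ is derivable iff $\Gamma\nvDash_k\neg\theta$.

**Step IV: from a model to a derivation.** Take a model of $\Gamma$ of width at most $k$. Our variables are constant on cells, so each cell carries a definite set of tokens.

*Claim.* If $O$ is a move at $c$, every token carried by $c$ is carried by some member of $O$.

Suppose $(w,j)$ is a counterexample. There are at most $3k$ words $w'$ such that a member of $O$ carries $(w',j)$. For each, choose a position where it differs from $w$. The bits of $w$ at these positions form a pattern $\pi$. Then $h_{\pi,j}$ holds at $c$ and $\neg h_{\pi,j}$ holds throughout $O$, contradicting $\Gamma$. This proves the claim.

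Call a cell *honest* if every word of which it carries at least two tokens is derivable. By $\mathit{Legal}$, all $\neg\rho$-cells are honest. We show that the honest cells form a closed set.

Let $c$ be a $\rho$-cell with words $x,y,z$ and a move $O$ of honest cells. By the claim, the $k+1$ tokens of $y$ are carried by the at most $k$ members of $O$. Some member carries two, so $y$ is derivable. The same holds for $z$. Since $S(x,y,z)$, the word $x$ is derivable too, and $c$ is honest.

As $Kh\neg\rho$ holds everywhere, all cells are honest. So if $\theta$ is true somewhere, $w_0$ is derivable.

**Step V: from a derivation to a model.** Let $U_0$ be the set of legal assignments with $\rho$ false. Obtain $U_{s+1}$ from $U_s$ by adding each legal $v\notin U_s$ such that
$$\mathrm{tok}(v)\subseteq\mathrm{tok}(u)\cup\mathrm{tok}(u')$$
for some $u,u'\in U_s$. Give $v$ one such move $\{u,u'\}$.

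With singleton cells, $U=\bigcup_sU_s$ is a model of width at most two. It satisfies $Kh\neg\rho$ everywhere, by induction on $s$. Each $\|\neg h_{\pi,j}\|$ is closed, by the choice of moves. Hence it is a model of $\Gamma$.

We show by induction on derivations that each derivable $w$ has an assignment $u_w\in U$ with first word $w$ and all $e_j$ true. If $A(w)$, there is one in $U_0$.

Suppose $w$ is derived using $S(w,w',w'')$. For $0\le i\le k+1$, let $v_i$ have the words $w,w',w''$, with $\rho$ true and with $e_j$ true iff $j<i$. These assignments are legal. The tokens of $v_0$ are covered by those of $u_{w'}$ and $u_{w''}$, so $v_0\in U$. Further,
$$\mathrm{tok}(v_{i+1})=\mathrm{tok}(v_i)\cup\{(w,i)\},$$
and $\{(w,i)\}$ is the token set of a member of $U_0$. Thus every $v_i$ lies in $U$, and we take $u_w=v_{k+1}$.

If $w_0$ is derivable, then $\theta$ is true at $u_{w_0}$. Since EXPTIME is closed under complement, the theorem follows. ∎

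## 5 Conclusion

We have determined the validities of single-agent strategic knowing how for every positive bound on actions and every bound of at least two on outcomes. There are exactly two logics: $\mathrm{SKH}^{\rm one}$ for one action, and SKH otherwise. In particular, the powerful actions of the original canonical model are harmless as far as validity is concerned.

They do matter for knowledge bases. Once laws are required to hold in all situations, every finite bound on outcomes can be detected, no finite calculus is complete, and checking consistency rises from NP to EXPTIME. The rules $\mathrm{BR}_k$ account for exactly this difference: they are admissible in SKH, but not derivable.

Two questions remain. Our negative results exclude finitely many schematic rules, but not infinitely many rules in a bounded number of variables. For one action, they also leave open whether a finite calculus exists whose rules preserve validity without preserving truth in a model.
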